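\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ind}{\mathbb{I}}
\renewcommand{\Pr}{\mathbb{P}}

\begin{document}

\title{Optimal Granularity of Stochastic Zeroth-order Gradient Descent\\ at a Class of Degenerate Analytic Minima}
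\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic Zeroth-order Gradient Descent (SZGD) replaces the gradient of $f:\R^n\to\R$ by central differences of granularity $\delta_t$ along $k$ random orthonormal directions. For $\delta_t=2^{-t}$ and \L ojasiewicz exponent $\theta\in(\frac12,1)$, Wang and Feng bound the expected distance to the limit by $O(t^{-\frac{1-\theta}{2\theta-1}})$. We ask how much another granularity can gain when the step sizes stay between two positive constants.

Let $\x^*$ be an isolated local minimizer at which $f$ is analytic and $f-f(\x^*)$ vanishes to order $q\ge4$, and suppose that $\nabla^2\Delta^{q/2-1}f(\x^*)$ is positive definite. We show that a granularity of order $t^{-\frac1{q-2}}$ gives the rate $O(t^{-\frac{\gamma}{q-2}})$ on the runs that stay near $\x^*$, and on all runs under a global assumption. Here $\gamma\ge2$ is determined by the odd Taylor terms of $f$, and generically $\gamma=2$. This exponent does not involve $\theta$ and is at least twice the earlier one. For an explicit sextic polynomial in $n$ variables, it rises from at most $2^{-n-1}$ to $1$.

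We also prove a matching lower bound for each such function. If $\gamma<\infty$, $k<n$ and $\x_0\ne\x^*$, then no deterministic granularity tending to zero achieves $o(t^{-\frac{\gamma}{q-2}})$. Without analyticity there may be no gain. For every $\theta\in(\frac12,1)$ we give a convex function with Lipschitz gradient on which, for $k<n$, no deterministic granularity improves the exponents of Wang and Feng.
\end{abstract}

\section{Introduction}

When only the values of an objective can be observed, the usual remedy is to run gradient descent with finite differences in place of derivatives. The length of the differences, called the granularity, then becomes a parameter of the algorithm. It is normally treated as a source of error, and is sent to zero so quickly that the algorithm inherits the rate of gradient descent.

Near a degenerate minimizer $\x^*$ that rate is slow. It is governed by the exponent $\theta$ in the \L ojasiewicz inequality $|f(\x)-f(\x^*)|^\theta\le\kappa\|\nabla f(\x)\|$, which holds near the critical points of every analytic function \cite{loj}. Wang and Feng \cite{wf} studied this setting for the SZGD algorithm
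\begin{align}
\x_{t+1}=\x_t-\eta_t\widehat\nabla f^{\delta_t}_{\V_t}(\x_t),\qquad
\widehat\nabla f^{\delta}_{\V}(\x):=\frac{n}{2\delta k}\sum_{i=1}^k\big(f(\x+\delta\bv_i)-f(\x-\delta\bv_i)\big)\bv_i. \label{eq:szgd}
\end{align}
Here $\V=[\bv_1,\dots,\bv_k]$ is a uniformly random orthonormal $k$-frame in $\R^n$, drawn afresh at each step, and $0<\eta_-\le\eta_t\le\eta_+$. They take $\delta_t=2^{-t}$ and $\eta_+<\frac{2k}{Ln}$, where $\nabla f$ is $L$-Lipschitz. For $\theta\in(\frac12,1)$, isolated critical points, and iterates that stay near a critical point, their rates are
\begin{align}
\E\|\x_t-\x_\infty\|=O\big(t^{-\frac{1-\theta}{2\theta-1}}\big),\qquad
\E[f(\x_t)-f(\x_\infty)]=O\big(t^{-\frac{1}{2\theta-1}}\big). \label{eq:old}
\end{align}

We keep the algorithm and the bounded step sizes, and ask how far (\ref{eq:old}) can be improved through the choice of $\delta_t$. One variable already shows why there is room. The central difference of $x^4+x^5$ is
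\[
4x^3+5x^4+4\delta^2x+10\delta^2x^2+\delta^4 .
\]
The term $4\delta^2x$ is a linear restoring force that the true derivative lacks. The term $\delta^4$ moves the equilibrium to about $-\delta^2/4$. If $\delta_t^2$ is a large multiple of $1/t$, one therefore expects an error of order $1/t$, against $1/\sqrt t$ for gradient descent.

\subsubsection*{Faster Rates for SZGD}

Let $f$ be analytic near an isolated local minimizer $\x^*$. Let $P$ be the first nonzero homogeneous term in the Taylor series of $f-f(\x^*)$, and suppose that its degree $q$ is at least $4$. With $\Delta$ the Laplacian, put
\[
\A:=\nabla^2\Delta^{q/2-1}f(\x^*).
\]
Definition \ref{def:type} attaches to $f$ a number $\gamma\ge2$. It equals $2$ unless $\nabla\Delta^{q/2}f(\x^*)=\0$, and it is infinite only if $f$ is locally even about $\x^*$.

\begin{itemize}
\item If $\A$ is positive definite, a granularity of order $t^{-\frac1{q-2}}$ gives
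\[
\E\|\x_t-\x^*\|=O\big(t^{-\frac{\gamma}{q-2}}\big),\qquad \E[f(\x_t)-f(\x^*)]=O\big(t^{-\frac{q\gamma}{q-2}}\big).
\]
The expectations are restricted to runs that stay near $\x^*$, and the restriction disappears under a global assumption (Theorem \ref{thm:upper}). If $\gamma=\infty$, any polynomial rate can be reached.
\item Since $q\le\frac1{1-\theta}$, both exponents are at least twice those in (\ref{eq:old}). For the iterates, the ratio can be exponentially large in $n$ (Section \ref{sec:examples}).
\item A linear change of variables can make $\A$ positive definite exactly when there is no direction along which $P$ is constant (Proposition \ref{prop:A}). In particular $P$ may have nontrivial zeros, and $f$ need not be convex.
\end{itemize}

\subsubsection*{Lower Bounds for SZGD}

The lower bounds concern one fixed function and deterministic sequences $\{\delta_t\}_t$. The first three assume $k<n$ and $\x_0\neq\x^*$.

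\begin{itemize}
\item If $\gamma<\infty$, no sequence $\delta_t\to0$ gives $\E\|\x_t-\x^*\|=o(t^{-\frac{\gamma}{q-2}})$ (Theorem \ref{thm:lower}).
\item If $\delta_t=o(t^{-\frac1{q-2}})$, for instance $\delta_t=2^{-t}$, the exponent of the iterates is at most $\frac1{q-2}$ (Theorem \ref{thm:lower}).
\item For each $\theta\in(\frac12,1)$ there is a non-analytic convex function with Lipschitz gradient on which no granularity improves either exponent in (\ref{eq:old}) (Theorem \ref{thm:nogain}).
\item If $\A$ has a negative eigenvalue, the steps are small and $\delta_t$ decays at least polynomially, then from almost every starting point the pathwise exponent is almost surely at most $\frac1{q-2}$ (Theorem \ref{thm:negative}).
\end{itemize}

\begin{remark}[Summary of contributions]
For $k<n$ and every isolated analytic minimum with $q\ge4$ and $\A\succ0$, we determine the best exponent that the iterates of SZGD can attain with a vanishing granularity. It is $\frac{\gamma}{q-2}$, whatever the \L ojasiewicz exponent may be. The optimality is over granularities in (\ref{eq:szgd}), not over all zeroth-order algorithms. Our schedule uses $q$ and two constants that must be large enough for the given $f$.
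\end{remark}

\section{Related Works}

The estimator in (\ref{eq:szgd}) is analyzed in \cite{fw}, and its mean is identified by the argument of \cite{fkm}. The convergence analyses in \cite{ns,kozak,wf} bound the finite difference error and choose the granularity to make it harmless. The resulting exponent for the iterates in (\ref{eq:old}) is the one known for the proximal algorithm \cite{ab}.

The exponent $\frac1{2\theta-1}$ is minimax optimal for deterministic first-order methods on smooth \L ojasiewicz functions \cite{mkt}, a result that builds on \cite{yfl}. There the hard function and its dimension depend on the target accuracy. Under more structure, one can do better by changing the algorithm. Examples are restarted momentum for convex functions \cite{rd} and long adaptive steps under fourth-order growth \cite{ddj}.

It is also known that finite differences can help. Local symmetry improves the asymptotics of the Kiefer--Wolfowitz method with noisy values \cite{sacks}. Two-point methods implicitly penalize $\Delta f$ and so prefer flat minimizers \cite{flat}.

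The closest idea that we know comes from extremum seeking. McNamee, Krsti\'c and Nili Ahmadabadi \cite{mka} observed that a dither of fixed amplitude makes the averaged dynamics of a scalar strictly convex map locally exponentially stable, even when the second derivative vanishes at the minimizer. The restoring force used below is the same effect. That work gives convergence to a neighborhood of the minimizer. We obtain the optimal rate of convergence to the minimizer itself, in several variables and without convexity.

Some of our arguments follow classical patterns. Lemma \ref{lem:G}(b) is a version of the Bochnak--\L ojasiewicz inequality \cite{bl} that is uniform in the granularity. The last step for Theorem \ref{thm:lower} and the proof of Theorem \ref{thm:negative} are in the spirit of results on avoiding unstable points \cite{pem,lsjr}. Proposition \ref{prop:A}(b) uses norm minimization over linear substitutions, as in \cite{kn}.

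\section{Preliminaries}

From now on $\x^*=\0$ and $f(\0)=0$. The function $f:\R^n\to\R$ is always continuous, and it is called $L$-smooth if $\nabla f$ is $L$-Lipschitz on $\R^n$.

\subsection{Gradient Estimation}

Write $\g:=\widehat\nabla f^\delta_\V$ and $\g_t:=\widehat\nabla f^{\delta_t}_{\V_t}$. Let $f_\delta(\x)$ be the average of $f$ over the ball of radius $\delta$ about $\x$. If $f$ is $C^1$ near that ball, then
\begin{align}
\g(\x)=\frac nk\sum_{i=1}^k\bv_i\bv_i^\top\,\frac1{2\delta}\int_{-\delta}^{\delta}\nabla f(\x+s\bv_i)\,ds,
\qquad \E_\V[\g(\x)]=\nabla f_\delta(\x). \label{eq:mean}
\end{align}
The second identity follows from the divergence theorem \cite{fkm,fw}. If $f$ is $L$-smooth, the first shows that $\g$ is $\frac{Ln}{\sqrt k}$-Lipschitz and that $\|\g(\x)-\frac nk\V\V^\top\nabla f(\x)\|\le Ln\delta$.

We also use Pizzetti's formula. The mean of a homogeneous polynomial $h$ of degree $2j$ over the unit sphere, the unit ball or the standard Gaussian is a positive multiple of $\Delta^jh$. Hence, if $f$ is analytic near $\0$, then for small $\x$ and $\delta$,
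\begin{align}
f_\delta(\x)=\sum_{j\ge0}\alpha_j\delta^{2j}\Delta^jf(\x),\qquad \alpha_0=1,\quad \alpha_j>0, \label{eq:pizzetti}
\end{align}
and the series may be differentiated term by term.

\subsection{Analytic Minima}

We need three standard facts about a function that is analytic near an isolated local minimizer $\0$.
\begin{itemize}
\item There is $p\geq 1$ with $f(\x)\ge\|\x\|^p$ near $\0$ \cite{loj}.
\item If the \L ojasiewicz inequality holds with exponent $\theta$, then $f(\x)\ge c\|\x\|^{1/(1-\theta)}$ near $\0$ \cite[Proposition 2.2]{rb}. This gives $q\le\frac1{1-\theta}$.
\item (Curve selection \cite{loj}.) If the origin lies in the closure of a set defined near it by finitely many analytic inequalities, then some analytic arc starts at the origin and lies in the set for all small positive parameters.
\end{itemize}

The next definition records the curvature of $f$ near the minimizer, and the size and mean of the estimator at the minimizer.

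\begin{definition}\label{def:type}
Let $q>2$ and $q-1\le\nu\le\beta\le\infty$. We say that $f$ has type $(q,\nu,\beta)$ if it is $C^2$ near $\0$ with $\|\nabla^2f(\x)\|=O(\|\x\|^{q-2})$ and, as $\delta\to0$,
\[
\frac{f(\delta\bv)-f(-\delta\bv)}{2\delta}=\delta^\nu\big(Q(\bv)+o(1)\big),\qquad \nabla f_\delta(\0)=\delta^\beta\big(\mathbf b+o(1)\big).
\]
Here the first relation is uniform over unit vectors $\bv$, the function $Q\not\equiv0$ is continuous, $\mathbf b\ne\0$, and $\delta^\infty:=0$. We set
\[
\gamma:=\min\{\beta-q+2,\ \nu-\tfrac q2+1\}.
\]
\end{definition}

For such a function, (\ref{eq:mean}) gives, for small $\x,\y,\delta$,
\begin{align}
\|\g(\0)\|\le C\delta^\nu,\qquad \|\g(\x)-\g(\y)\|\le C(\delta+\|\x\|+\|\y\|)^{q-2}\|\x-\y\|. \label{eq:lip}
\end{align}

Suppose that $f$ is analytic with leading form $P\ge0$ of degree $q\ge4$. Then $q$ is even and $f$ has a type. The number $\nu+1$ is the lowest odd degree in the Taylor series. By (\ref{eq:pizzetti}), $\beta=2j$ for the least $j$ with $\nabla\Delta^jf(\0)\ne\0$. Thus $\beta\ge\nu\ge q$ and $\gamma\ge2$, with $\gamma=2$ exactly when $\beta=q$.

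\begin{proposition}\label{prop:A}
Let $P\ge0$ be a form of degree $q\ge4$, and let $\A=\nabla^2\Delta^{q/2-1}P$.
\begin{enumerate}
\item[(a)] If $P$ is convex and positive away from $\0$, then $\A\succ0$.
\item[(b)] Some invertible linear change of variables makes $\A\succ0$ if and only if there is no $\mathbf e\ne\0$ with $\partial_{\mathbf e}P\equiv0$.
\end{enumerate}
\end{proposition}

We postpone the proof to Section \ref{sec:proofA}.

\subsection{Conventions and Notations}

\begin{itemize}
\item The point $\x_0$ and the step sizes $\eta_t\in[\eta_-,\eta_+]\subset(0,\infty)$ are deterministic. We put $a:=\frac1{q-2}$ and, for even $q$, $m:=q/2$.
\item $\F_t$ is generated by the random choices made before step $t$, and $\E_t:=\E[\,\cdot\mid\F_t]$.
\item Positive constants $c,C$ may change between lines. They may depend on $f,n,k,\eta_\pm$ and on the parameters $B,M$ below, but not on $D$ or $t$. Constants hidden in $O(\cdot)$ as $t\to\infty$ may depend on everything except $t$.
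\item We use Chung's lemma \cite{chung}. If $0\le y_{t+1}\le(1-\frac{\Lambda}{t+t_0})y_t+O(t^{-1-u})$ for large $t$, with $\Lambda>u>0$, then $y_t=O(t^{-u})$.
\end{itemize}

\begin{assumption}\label{ass:local}
(i) $f$ is analytic near $\0$ and positive on a punctured neighborhood of $\0$. (ii) Its leading form $P$ has degree $q\ge4$. (iii) $\A=\nabla^2\Delta^{m-1}f(\0)$ is positive definite.
\end{assumption}

\begin{assumption}\label{ass:global}
$f$ is $L$-smooth, $f\ge0$, and $\inf_{\|\x\|\ge r}\|\nabla f(\x)\|>0$ for every $r>0$. The step sizes satisfy $\eta_+<\frac{2k}{Ln}$.
\end{assumption}

Every $L$-smooth convex function with unique minimizer $\0$ meets the conditions on $f$ in Assumption \ref{ass:global}.

\section{Convergence Analysis for SZGD}

Algorithm \ref{alg} uses a slowly decreasing granularity, which it occasionally multiplies by a power of a constant $B$. For $B=1$ it is simply $\delta_t=D(t+t_0)^{-a}$.

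\begin{algorithm}[h]
\caption{SZGD with slowly decreasing granularity}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\x_0$; order $q=2m$; constants $B\ge1$, $D>0$, $t_0\ge1$.
\FOR{$t=0,1,2,\dots$}
\STATE Draw $\xi_t\in\{1,B,\dots,B^{m-1}\}$ with $\Pr(\xi_t=B^l)$ proportional to $B^{-l^2}$.
\STATE Set $\rho_t=D(t+t_0)^{-a}$ and $\delta_t=\xi_t\rho_t$.
\STATE Draw $\V_t$ and set $\x_{t+1}=\x_t-\eta_t\g_t(\x_t)$. All draws are independent.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass:local} hold. If $\gamma=\infty$, replace $\gamma$ by any finite number $\ge2$. For every sufficiently large $B$ there are $r,D_0>0$ such that Algorithm \ref{alg} with $D\ge D_0$ has the following properties.
\begin{enumerate}
\item[(a)] Let $E_T:=\{\|\x_t\|\le r\text{ for all }t\ge T\}$. For every $\x_0$ and $T$,
\[
\E\big[\|\x_t\|\,\Ind_{E_T}\big]=O\big(t^{-\frac{\gamma}{q-2}}\big),\qquad
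\E\big[f(\x_t)\,\Ind_{E_T}\big]=O\big(t^{-\frac{q\gamma}{q-2}}\big).
\]
Moreover, $\Pr(E_0)\to1$ as $\x_0\to\0$ and $t_0\to\infty$.
\item[(b)] If Assumption \ref{ass:global} also holds, then for every $\x_0$ the iterates tend to $\0$ almost surely, and both bounds hold without the indicator.
\item[(c)] For almost every realization of $\{\xi_t\}_t$, the rates in (a) and (b) hold with the expectation taken over the frames only. They are therefore attained by deterministic granularities.
\end{enumerate}
One may take $B=1$ if $q=4$, or if $P$ is convex and positive away from $\0$.
\end{theorem}

Section \ref{sec:avg} constructs a Lyapunov function, Section \ref{sec:step} estimates single iterations, and Section \ref{sec:rates} derives the rates.

\subsection{The Averaged Objective}\label{sec:avg}

Let $\mu_j:=\E[\xi_t^{2j}]$. Since $2lj-l^2=j^2-(l-j)^2$, we have $B^{j^2}/m\le\mu_j\le mB^{j^2}$ for $0\le j<m$. Define
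\[
G_\rho(\x):=\sum_{j=0}^{m-1}G^{(j)},\qquad G^{(j)}:=\alpha_j\mu_j\rho^{2j}\Delta^jf(\x).
\]
By (\ref{eq:mean}) and (\ref{eq:pizzetti}), the estimator with granularity $\xi\rho$ satisfies
\begin{align}
\E_{\xi,\V}[\g(\x)]=\nabla G_\rho(\x)+O(\rho^q). \label{eq:drift}
\end{align}
Let $h_j$ be the term of degree $2j$ in the Taylor series of $f$ at $\x$, and let $N_j:=\max_{\|\bv\|=1}|h_j(\bv)|$. The number $N_j$ is comparable to $\|\nabla^{2j}f(\x)\|$, and $N_j\le C\|\x\|^{q-2j}$ for $j<m$.

The first and last terms of $G_\rho$ are positive near $\0$. The other terms may be negative, and could create spurious minima. The next lemma shows that the rapid growth of the moments $\mu_j$ prevents this.

\begin{lemma}\label{lem:G}
Let Assumption \ref{ass:local} hold. Let $B$ be sufficiently large, or let $B=1$ in the two cases named in Theorem \ref{thm:upper}. There is $r_1>0$ such that, for $\|\x\|\le r_1$ and $0<\rho\le r_1$,
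\begin{enumerate}
\item[(a)] $c\sum_{j<m}\rho^{2j}N_j\le G_\rho(\x)\le C\sum_{j<m}\rho^{2j}N_j$, and in particular $G_\rho(\x)\ge c\,(f(\x)+\rho^{q-2}\|\x\|^2)$;
\item[(b)] $\|\x\|\,\|\nabla G_\rho(\x)\|\ge\frac12G_\rho(\x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\x\ne\0$ be small. Until $B$ is chosen, constants do not depend on $B$. Assumption \ref{ass:local}(iii) gives $\Delta^{m-1}f(\x)\ge c\|\x\|^2$, and hence $N_{m-1}\ge c\|\x\|^2$. Put
\[
U_j:=B^{j^2}\rho^{2j}N_j,\qquad U:=\max_{j<m}U_j,
\]
so that $|G^{(j)}|\le C_1U_j$. We claim that there are $c_1,K_1>0$ such that, for $\varepsilon\in(0,1)$ and $B\ge K_1/\varepsilon$,
\begin{align}
U_j\ge\varepsilon U\quad\Longrightarrow\quad G^{(j)}\ge c_1U_j. \label{eq:claim}
\end{align}
For $j=0$ and $j=m-1$ the conclusion holds for every $B\geq1$. Let $0<j<m-1$, suppose $U_j\ge\varepsilon U$, and put $s:=B^j\rho$. Since $s^{2i}N_i=B^{j^2-(i-j)^2}U_i$, we have
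\begin{align}
s^{2i}N_i\le(B\varepsilon)^{-1}s^{2j}N_j\qquad(i<m,\ i\ne j). \label{eq:dom}
\end{align}
The case $i=m-1$ gives $(s/\|\x\|)^{q-2-2j}\le C/(B\varepsilon)$. So $s\le\|\x\|$ if $K_1$ is large, and then $s^q\le Cs^{q-2}N_{m-1}$. For every unit vector $\bv$,
\[
0\le\tfrac12\big(f(\x+s\bv)+f(\x-s\bv)\big)\le\sum_{i<m}s^{2i}h_i(\bv)+Cs^q .
\]
With (\ref{eq:dom}), this yields $h_j(\bv)\ge-CN_j/K_1$. By equivalence of norms on forms of degree $2j$, the spherical mean of $|h_j|$ is at least $cN_j$. For large $K_1$ the spherical mean of $h_j$ is therefore at least $cN_j/2$. That mean is a positive multiple of $\Delta^jf(\x)$, which proves (\ref{eq:claim}).

Let $G^+$ and $-G^-$ be the sums of the positive and of the negative terms $G^{(j)}$. By (\ref{eq:claim}), $G^+\ge c_1U$ and $G^-\le mC_1\varepsilon U$. Fix $p\ge1$ with $f(\x)\ge\|\x\|^p$ near $\0$. Choose $\varepsilon$, and then $B$, so that
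\begin{align}
G^-\le G^+/(2p). \label{eq:neg}
\end{align}
Then $c_1U/2\le G_\rho\le mC_1U$, which gives (a).

Suppose that (b) fails at pairs $(\x,\rho)$ arbitrarily near the origin. Curve selection gives an analytic arc $(\x(s),\rho(s))$ from the origin along which $\x\neq\0$, $\rho>0$ and $4\|\x\|^2\|\nabla G_\rho(\x)\|^2<G_\rho(\x)^2$. Let $e$ be the order of vanishing of $\x(s)$. Let $e_j$ be that of $\Delta^jf(\x(s))$, omitting terms that vanish identically. As $s\downarrow0$,
\[
s\|\x'(s)\|=(e+o(1))\|\x\|,\qquad s\,\langle\nabla G_\rho(\x),\x'(s)\rangle=\sum_j(e_j+o(1))\,G^{(j)} .
\]
Every $e_j$ is at least $2e$, because $|\Delta^jf(\x)|\le C\|\x\|^2$. If $e_j>pe$, then $G^{(j)}=o(f(\x))=o(G^+)$. By (\ref{eq:neg}), the last sum is thus at least
\[
2eG^+-peG^--o(G^+)\ge(\tfrac32-o(1))\,e\,G^+ .
\]
Hence $\|\x\|\|\nabla G_\rho\|\ge(\frac32-o(1))G_\rho$ along the arc, a contradiction.

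It remains to treat $B=1$. If $q=4$, there is no index $0<j<m-1$, so $G^-=0$ and the proof applies as it stands.

Let $P$ be convex and positive away from $\0$. Replacing $f$ by $P$ in $G_\rho$ gives the convex function $\widetilde G:=P_\rho-P_\rho(\0)$, which satisfies $\langle\nabla\widetilde G(\x),\x\rangle\ge\widetilde G(\x)$. For $\rho=1$, it is comparable to $\|\x\|^2$ near $\0$ because $\A\succ0$. It is then positive away from $\0$ by convexity, and it is comparable to $\|\x\|^q$ at infinity. By homogeneity, $\widetilde G$ is comparable to $\|\x\|^2(\|\x\|+\rho)^{q-2}$, which dominates $c\sum_{j<m}\rho^{2j}N_j$. Finally,
\[
|G_\rho-\widetilde G|+\|\x\|\,\|\nabla G_\rho-\nabla\widetilde G\|\le C\|\x\|^3(\|\x\|+\rho)^{q-2},
\]
so (a) and (b) hold for small $\x$.
\end{proof}

\subsection{One-step Estimates}\label{sec:step}

Fix $B$ as in Lemma \ref{lem:G}, and write $G_t:=G_{\rho_t}(\x_t)$. The lemma gives $\|\nabla G_\rho\|^2\ge c\rho^{q-2}G_\rho$. In a narrow valley of $f$, however, the estimator may be far larger than its mean, so we must check that its fluctuations do not cancel the descent.

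\begin{proposition}\label{prop:outer}
Let Assumption \ref{ass:local} hold, and let $M\ge1$ be an integer. There is $r>0$ with the following property. For every $\Lambda>0$ and all sufficiently large $D$, if $\|\x_t\|\le r$ and $\rho_t\le r$, then $\|\x_{t+1}\|\le2r\le r_1$ and
\begin{align}
\E_t\big[G_{t+1}^M\big]\le\Big(1-\frac{\Lambda}{t+t_0}\Big)G_t^M+C\rho_t^{(q+1)M}. \label{eq:outer}
\end{align}
\end{proposition}

\begin{proof}
Drop the index $t$, and write $\x':=\x_{t+1}$, $\g:=\g_t(\x)$ and $\bd:=\nabla G_\rho(\x)$. In this proof $o(1)$ is a quantity that tends to zero uniformly as $r\to0$. The bound on $\|\x'\|$ follows from (\ref{eq:lip}).

Suppose first that $\|\x\|\ge\rho^{3/2}$. By Lemma \ref{lem:G},
\begin{align}
\|\bd\|\ge c\rho^{q-2}\|\x\|,\qquad \|\bd\|^2\ge c\rho^{q-2}G,\qquad G^2=o(1)\|\bd\|^2. \label{eq:d}
\end{align}
On the ball of radius $2r$, the function $G_\rho$ is nonnegative and its Hessian has norm at most $\ell:=Cr^{q-2}$. As $\nabla G_\rho(\0)=\0$, the point $\x-\bd/\ell$ lies in this ball. Evaluating $G_\rho$ there gives $\|\bd\|^2\le2\ell G=o(1)G$.

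\emph{Size of the estimator.} Put $\omega:=0$ if $\|\x\|\le\rho$, and $\omega:=\min\{G/\rho,\rho\sqrt G\}$ otherwise. We claim that, for all $\xi$ and $\V$,
\begin{align}
\|\g\|\le C(\|\bd\|+\omega). \label{eq:size}
\end{align}
If $\|\x\|\le\rho$, then (\ref{eq:lip}) and (\ref{eq:d}) give $\|\g\|\le C(\rho^q+\rho^{q-2}\|\x\|)\le C\|\bd\|$. Now let $\|\x\|>\rho$, so that $\rho^q\le CG$.

If $G\le\rho^4$, then $\omega=G/\rho$. Since $f\ge0$ near $\0$, the claim follows from
\[
|f(\x+\delta\bv)-f(\x-\delta\bv)|\le f(\x+\delta\bv)+f(\x-\delta\bv)\le C\sum_{j<m}\rho^{2j}N_j+C\rho^q\le CG .
\]

If $G>\rho^4$, put $s:=\sqrt G/\rho>\rho$, so that $\omega=\rho^2s$. Taylor's theorem and the definition of $G_\rho$ give
\[
\|\g\|\le C\big(\|\bd\|+\rho^2\|\nabla^3f(\x)\|+\rho^4\big).
\]
It suffices to show $\|\nabla^3f(\x)\|\le Cs$, and for this we may assume $s\le r_1/2$. By Lemma \ref{lem:G}(a), $N_0\le CG\le Cs^4$ and $N_1\le Cs^2$. Hence $f(\x+\y)+f(\x-\y)\le Cs^4$ for $\|\y\|\le s$, and so $0\le f(\x+\y)\le Cs^4$. The cubic Taylor polynomial of $f$ at $\x$ is therefore bounded by $Cs^4$ on this ball. Equivalence of norms gives $s^3\|\nabla^3f(\x)\|\le Cs^4$, and (\ref{eq:size}) is proved.

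\emph{Second-order term.} If $\omega\neq0$, Lemma \ref{lem:G}(a) and $\rho^q\le CG$ give $\|\nabla^2G_\rho(\x)\|\le CG/\rho^2$. In all cases, then, $\|\nabla^2G_\rho(\x)\|\omega^2+\omega^3\le CG^2$. The third derivatives of $G_\rho$ are bounded, so (\ref{eq:d}) and (\ref{eq:size}) yield
\[
\big|G_\rho(\x')-G+\eta\langle\bd,\g\rangle\big|\le C\big(\|\nabla^2G_\rho(\x)\|+\|\g\|\big)\|\g\|^2=o(1)\|\bd\|^2 .
\]

\emph{Descent.} Let $z:=G_\rho(\x')/G-1$. By (\ref{eq:drift}) and $\|\bd\|\ge c\rho^{q-1/2}$, we have $\E_t[z]\le-(\eta_--o(1))\|\bd\|^2/G$. By (\ref{eq:size}), $\|\g\|^2=o(1)G$, and hence $z^2=o(1)\|\bd\|^2/G=o(1)$. For small $r$, it follows that
\[
\E_t\big[(1+z)^M\big]\le1+M\,\E_t[z]+M^2\,\E_t[z^2]\le1-c\rho^{q-2}=1-\frac{cD^{q-2}}{t+t_0}.
\]
By Lemma \ref{lem:G}(a), replacing $\rho_t$ by $\rho_{t+1}$ multiplies $G_\rho(\x')^M$ by at most $1+\frac{C}{t+t_0}$. This proves (\ref{eq:outer}) once $cD^{q-2}\ge C+\Lambda$. For such $D$ we also have $\frac{\Lambda}{t+t_0}\le c\rho^{q-2}\le1$.

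Finally, if $\|\x\|<\rho^{3/2}$, then (\ref{eq:lip}) gives $\|\x'\|\le2\rho^{3/2}$. Thus $G_{t+1}\le C\rho^{q+1}$, and (\ref{eq:outer}) holds again.
\end{proof}

When the iterate is much closer to $\0$ than the granularity, the dynamics are nearly linear. This is where $\gamma$ enters.

\begin{proposition}\label{prop:inner}
Let Assumption \ref{ass:local} hold. If $\rho$ is small, $\rho\le\delta\le B^{m-1}\rho$, $\eta\in[\eta_-,\eta_+]$ and $\|\x\|\le\rho^{5/4}$, then
\[
\E_\V\|\x-\eta\g(\x)\|^q\le(1-c\rho^{q-2})\|\x\|^q+C\rho^{q-2+q\gamma}.
\]
\end{proposition}

\begin{proof}
Put $h:=\rho^{q-2}$ and $w:=\rho^\gamma$. By the definition of $\gamma$, we have $\rho^\beta\le hw$ and $\rho^\nu\le\sqrt h\,w$. By (\ref{eq:pizzetti}), $\nabla^2f_\delta=\delta^{q-2}(\alpha_{m-1}\A+o(1))$ on the ball of radius $\rho^{5/4}$, as $\rho\to0$. Together with (\ref{eq:lip}), this gives
\[
\langle\x,\E_\V[\g(\x)]\rangle\ge ch\|\x\|^2-Chw\|\x\|,\qquad \|\g(\x)\|\le C(h\|\x\|+\sqrt h\,w).
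\]
Now use $\|\x+\y\|^q\le\|\x\|^q+q\|\x\|^{q-2}\langle\x,\y\rangle+C(\|\x\|^{q-2}\|\y\|^2+\|\y\|^q)$. The expectation in the statement is at most
\[
(1-ch+Ch^2)\|\x\|^q+Ch\big(w\|\x\|^{q-1}+w^2\|\x\|^{q-2}+w^q\big),
\]
and Young's inequality finishes the proof.
\end{proof}

\begin{proposition}\label{prop:global}
Let Assumption \ref{ass:global} hold. Then $\|\x_t\|=O(t^{3/2})$ with a deterministic constant, and $\Pr(\|\x_t\|>r)=O(t^{-K})$ for all $r,K>0$.
\end{proposition}

\begin{proof}
The vector $\g_t(\x_t)$ lies in the span of $\V_t$ and is within $Ln\delta_t$ of $\frac nk\V_t\V_t^\top\nabla f(\x_t)$. Smoothness, $\eta_+<\frac{2k}{Ln}$ and Young's inequality give
\[
f(\x_{t+1})\le f(\x_t)-c\|\V_t^\top\nabla f(\x_t)\|^2+C\delta_t^2 .
\]
Thus $f(\x_t)=O(t)$. Since $\|\nabla f\|^2\le2Lf$, the steps have length $O(\sqrt t)$, which proves the first claim.

The inequality $\|\nabla f\|^2\le2Lf$ also gives $\varepsilon>0$ with $f>2\varepsilon$ outside the ball of radius $r$. On $\{f\ge\varepsilon\}$ the gradient is bounded away from zero. On that set, $\|\V^\top\nabla f\|$ therefore exceeds a fixed positive number with probability at least some $p_0>0$. Put $\lambda:=K\varepsilon^{-1}\log t$. For $\sqrt t\le s\le t$ we have $\lambda\delta_s^2=o(1)$, so for large $t$,
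\[
\E_s\big[e^{\lambda f(\x_{s+1})}\big]\le(1-p_0/2)\,e^{\lambda f(\x_s)}+2e^{\lambda\varepsilon}.
\]
Iterating from $s=\lceil\sqrt t\rceil$, where $f(\x_s)=O(\sqrt t)$, gives $\E[e^{\lambda f(\x_t)}]=O(e^{\lambda\varepsilon})$. By Markov's inequality, $\Pr(f(\x_t)>2\varepsilon)=O(t^{-K})$.
\end{proof}

\subsection{Convergence Rates of $\{\x_t\}_t$ and $\{f(\x_t)\}_t$}\label{sec:rates}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $K:=q\gamma a+2q+2$, fix an integer $M\ge2(K+1)/a$, and let $\Lambda:=(q+1)Ma$. Take $r$ from Proposition \ref{prop:outer}, and let $D$ be large. For (a), let $\mathcal E_t:=\{\|\x_s\|\le r\text{ for }T\le s\le t\}$. For (b), let $\mathcal E_t$ be the whole sample space. In both cases the events $\mathcal E_t\in\F_t$ decrease, and $\Pr(\mathcal E_t,\|\x_t\|>r)$ decays faster than every power of $t$.

Let $y_t:=\E[G_t^M;\ \mathcal E_t,\ \|\x_t\|\le r]$. For large $t$, Proposition \ref{prop:outer} gives
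\[
y_{t+1}\le\Big(1-\frac\Lambda{t+t_0}\Big)y_t+C\rho_t^{(q+1)M}+C\,\Pr(\mathcal E_t,\|\x_t\|>r).
\]
By Chung's lemma, $y_t=O(t^{1-(q+1)Ma})$. If $\rho_t^{5/4}<\|\x_t\|\le r$, then $G_t\ge c\rho_t^{q+1/2}$. Markov's inequality now yields
\begin{align}
\pi_t:=\Pr\big(\mathcal E_t,\ \|\x_t\|>\rho_t^{5/4}\big)=O(t^{1-Ma/2})=O(t^{-K}). \label{eq:capture}
\end{align}

Next let $w_t:=\E[\|\x_t\|^q;\ \mathcal E_t,\ \|\x_t\|\le\rho_t^{5/4}]$. For large $t$, Proposition \ref{prop:inner} gives
\begin{align}
w_{t+1}\le\Big(1-\frac{cD^{q-2}}{t+t_0}\Big)w_t+O(t^{-1-q\gamma a})+\pi_t. \label{eq:w}
\end{align}
Hence $w_t=O(t^{-q\gamma a})$ if $cD^{q-2}>q\gamma a$. On $\mathcal E_t$ we have $\|\x_t\|^q=O(t^{2q})$, so
\[
\E[\|\x_t\|^q;\ \mathcal E_t]\le w_t+O(t^{2q})\,\pi_t=O(t^{-q\gamma a}).
\]
The rates in (a) and (b) follow from Jensen's inequality and from $f(\x)\le C\|\x\|^q$. The latter holds near $\0$, and everywhere under Assumption \ref{ass:global}. By (\ref{eq:capture}) and the Borel--Cantelli lemma, $\|\x_t\|=O(t^{-5a/4})$ almost surely on $\bigcap_t\mathcal E_t$. This gives the almost sure convergence in (b).

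To bound $\Pr(E_0)$, let $\|\x_0\|\le r$ and $\rho_0\le r$. By (\ref{eq:outer}), the process $G_t^M+C\sum_{s\ge t}\rho_s^{(q+1)M}$, stopped when $\|\x_t\|$ first exceeds $r$, is a nonnegative supermartingale. At that time $G_t\ge c\min_{r\le\|\x\|\le2r}f(\x)>0$. The initial value of the process tends to zero as $\x_0\to\0$ and $t_0\to\infty$. Hence $\Pr(E_0)\to1$.

For (c), let $\pi_t(\xi)$ be the probability in (\ref{eq:capture}) conditioned on $\{\xi_s\}_s$. Since $\sum_tt^{K-2}\pi_t<\infty$, almost surely $\pi_t(\xi)=O(t^{-q\gamma a-2q})$. Proposition \ref{prop:inner} holds for each value of $\xi_t$. So (\ref{eq:w}) and the estimate after it remain valid conditionally.
\end{proof}

\section{Lower Bounds for SZGD}

In this section $\{\delta_t\}_t$ is a deterministic positive sequence, and all events are determined by the frames.

\subsection{Optimality of the Rate}

\begin{theorem}\label{thm:lower}
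Let $f$ have type $(q,\nu,\beta)$. Let $k<n$, $\x_0\ne\0$ and $\delta_t\to0$. Let $1<\Gamma<\infty$, and suppose that either $\Gamma\ge\gamma$ or $\delta_t=o(t^{-\frac1{q-2}})$. Then, for every event $E$ of positive probability,
\[
\limsup_{t\to\infty}\ t^{\frac{\Gamma}{q-2}}\,\E\big[\|\x_t\|\,\Ind_E\big]>0 .
\]
In particular, by Egorov's theorem, $\limsup_t t^{\frac{\Gamma}{q-2}}\|\x_t\|>0$ almost surely.
\end{theorem}

With $\Gamma=\gamma$, this matches Theorem \ref{thm:upper}. The proof has two parts. A granularity large enough to contract must also displace the iterate. A smaller granularity allows at most one run to converge quickly, and a random run misses it.

For an interval of times $I=[u,w)$, define
\[
S(I):=\sum_{i\in I}\delta_i^{q-2},\qquad
R(I):=\sum_{i\in I}\delta_i^\beta+\Big(\sum_{i\in I}\delta_i^{2\nu}\Big)^{1/2},\qquad
\Z_s:=\sum_{u\le i<s}\eta_i\g_i(\0),
\]
and let $Z^*:=\max_{u\le s\le w}\|\Z_s\|$.

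\begin{lemma}\label{lem:window}
Let $f$ have type $(q,\nu,\beta)$, and let $\delta_t\to0$. There are constants $0<c_0\le C_0$ and $p_0,C_2>0$ such that the following holds for all $I=[u,w)$ with $u$ large.
\begin{enumerate}
\item[(a)] $\E[Z^*]\le CR(I)$, and the event $H_I:=\{\|\Z_w\|\ge c_0R(I),\ Z^*\le C_0R(I)\}$ has probability at least $p_0$.
\item[(b)] Suppose $\|\x_u\|+Z^*\le X$ and $\zeta:=C_2(S(I)+|I|X^{q-2})\le1$. Then $\|\x_s-\x_u+\Z_s\|\le\zeta X$ for $u\le s\le w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The vectors $\g_i(\0)$ are independent, have norm at most $C\delta_i^\nu$, and have mean $\delta_i^\beta(\mathbf b+o(1))$. Orthonormality of the frame gives $\E\|\g_i(\0)\|^2\ge c\delta_i^{2\nu}$. Since $\beta\ge\nu$,
\[
\E\|\Z_w\|^2\ge c\sum_i\delta_i^{2\nu}+c\sum_{i\ne j}\delta_i^\beta\delta_j^\beta\ge cR(I)^2 .
\]
Doob's inequality for the centered sums gives $\E[(Z^*)^4]\le CR(I)^4$. The Paley--Zygmund and Markov inequalities now give (a). If $R(I)=0$, the statement is trivial.

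(b) We have $\x_s-\x_u+\Z_s=-\sum_{u\le i<s}\eta_i(\g_i(\x_i)-\g_i(\0))$. If the bound holds before time $s$, then $\|\x_i\|\le2X$ for $u\le i<s$. For large $C_2$, the condition $\zeta\le1$ makes $X$ small enough for (\ref{eq:lip}), which bounds the sum by $\zeta X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $r_t:=t^{-\Gamma a}$, and assume that $\E[\|\x_t\|\Ind_E]=o(r_t)$.

\emph{Step 1: the displacement is small.} Let $\sigma:=c_0/(16C_0C_2)$. We show that
\begin{align}
\sup\{R(I):\ I\subseteq[t,2t),\ S(I)\le\sigma\}=o(r_t). \label{eq:R}
\end{align}
Otherwise there is $\varepsilon>0$ such that, for infinitely many $t$, some such interval has $R(I)\ge\varepsilon r_t$. Take a shortest one, $I=[u,w)$. Since $R$ is subadditive, either $|I|=1$ or $R(I)\le2\varepsilon r_t$. In both cases $|I|R(I)^{q-2}\to0$, because $\delta_t\to0$ and $\Gamma>1$.

Apply Lemma \ref{lem:window}(b) with $X=2C_0R(I)$. For large $t$ we have $\zeta X\le c_0R(I)/4$. On $H_I$, therefore, $\|\x_u\|\le c_0R(I)/4$ implies $\|\x_w\|\ge c_0R(I)/2$. It follows that
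\[
\E\big[(\|\x_u\|+\|\x_w\|)\Ind_E\big]\ge\tfrac14c_0\varepsilon r_t\,\Pr(E\cap H_I).
\]
The event $H_I$ is independent of $\F_u$, and $\Pr(E\mid\F_u)\to\Ind_E$ in $L^1$. Hence $\Pr(E\cap H_I)\ge p_0\Pr(E)-o(1)$, which contradicts our assumption.

\emph{Step 2: the contraction is small.} We show that $S([t,2t))\to0$. This is immediate if $\delta_t=o(t^{-a})$. Let $\Gamma\ge\gamma$, and suppose that it fails. As $\delta_t\to0$, there is $\sigma'\in(0,\sigma]$ such that infinitely many windows $[t,2t)$ contain an interval with $\sigma'/2\le S(I)\le\sigma'$. Since $|I|\le t$, the power mean inequality gives
\[
R(I)\ge t^{1-\beta a}(\sigma'/2)^{\beta a}+t^{\frac12-\nu a}(\sigma'/2)^{\nu a}.
\]
The larger of the two powers of $t$ is $t^{-\gamma a}\ge r_t$, contradicting (\ref{eq:R}). So $S([t,2t))\to0$ in both cases, and (\ref{eq:R}) then gives $R([t,2t))=o(r_t)$.

\emph{Step 3: a pathwise bound.} Fix $\Gamma'\in(1,\Gamma)$, and put $\bar r_t:=t^{-\Gamma'a}$. For the interval $[2^j,2^{j+1})$, let $X_j:=\|\x_{2^j}\|+Z^*$. Then $\E[X_j\Ind_E]=o(r_{2^j})$, so $\sum_jX_j/\bar r_{2^j}<\infty$ almost surely on $E$. For large $j$, Lemma \ref{lem:window}(b) applies with $X=X_j$. It shows that $\|\x_t\|=o(\bar r_t)$ almost surely on $E$.

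\emph{Step 4: at most one run is this fast.} Call a run \emph{fast from time $t$} if $\|\x_s\|\le\bar r_s$ for all $s\ge t$. Consider two such runs that use the same frames, with difference $\bd_s$. By (\ref{eq:lip}),
\[
\|\bd_{s+1}\|\ge(1-\varepsilon_s)\|\bd_s\|,\qquad \varepsilon_s:=C(\delta_s^{q-2}+s^{-\Gamma'}).
\]
We have $\varepsilon_s\le\frac12$ beyond a deterministic time $T_0$, and $\sum_{s\le N}\varepsilon_s=o(\log N)$ by Step 2. For $t\ge T_0$, this gives $2\bar r_N\ge\|\bd_N\|\ge N^{-o(1)}\|\bd_t\|$ as $N\to\infty$. Hence $\bd_t=\0$.

\emph{Step 5: that run is missed.} Let $\psi_t(\x)$ be the probability that the run started at $\x$ at time $t$ is fast from time $t$. For $t\ge T_0$ these events are disjoint for distinct $\x$, by Step 4. So at most one point $\z_t$ has $\psi_t(\z_t)>\frac12$, and this point is deterministic.

By Step 3, the event $F$ that our run is fast from time $T$ has positive probability for some $T\ge T_0$. For $t\ge T$ we have $\psi_t(\x_t)\ge\Pr(F\mid\F_t)$, and by L\'evy's zero--one law the right side tends to $1$ almost surely on $F$. Thus, almost surely on $F$, we have $\x_t=\z_t$ for all large $t$.

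The step $\x_{t+1}-\x_t$ lies in the span of $\V_t$. As $k<n$, this span contains a given nonzero vector with probability zero. Applying this to $\z_{t+1}-\z_t$ shows that, almost surely on $F$, the run is eventually constant, and so eventually equal to $\0$. Applying it conditionally to $\x_t$ shows by induction that almost surely $\x_t\ne\0$ for all $t$. This is a contradiction.
\end{proof}

\begin{remark}
Only the last paragraph uses $k<n$. If $k=n$, $f$ is $L$-smooth and $\eta_+<\frac1{L\sqrt n}$, then the update maps are injective. The events $\{\x_t=\z_t\text{ for all large }t\}$ are then disjoint for distinct starting points. So the theorem holds for all but countably many $\x_0$.
\end{remark}

\subsection{Functions on Which Nothing Is Gained}

Analyticity makes the leading term of $f$ even. Without this symmetry, the exponents of \cite{wf} can be optimal over all granularities.

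\begin{theorem}\label{thm:nogain}
Let $\theta\in(\frac12,1)$ and $k<n$. There is a convex $C^2$ function with Lipschitz gradient, unique minimizer $\0$ and \L ojasiewicz exponent $\theta$ that has the following property. For every $\x_0\ne\0$, every positive sequence $\{\delta_t\}_t$ and every $\Gamma>1$, both of these bounds fail:
\[
\E\|\x_t\|=O\big(t^{-\Gamma\frac{1-\theta}{2\theta-1}}\big),\qquad \E[f(\x_t)]=O\big(t^{-\frac{\Gamma}{2\theta-1}}\big).
\]
\end{theorem}

\begin{proof}
Let $q:=\frac1{1-\theta}$, so that $a=\frac{1-\theta}{2\theta-1}$ and $qa=\frac1{2\theta-1}$. Let $\phi(s)=s^q$ on $[0,1]$, extended to a $C^2$ function with constant second derivative on $[1,\infty)$. With $x_1$ the first coordinate of $\x$, put
\[
f(\x):=\phi\big(\|\x\|+\tfrac12x_1\big).
\]
This function is convex and $C^2$, and its Hessian is bounded. Near $\0$ it is positively homogeneous of degree $q$, so $\|\nabla f(\x)\|\ge qf(\x)/\|\x\|\ge f(\x)^\theta$. In Definition \ref{def:type} we have
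\[
Q(\bv)=\tfrac12\big((1+\tfrac12v_1)^q-(1-\tfrac12v_1)^q\big),\qquad \mathbf b=n\,\E[Q(\bv)\bv].
\]
Since $Q$ has the sign of $v_1$, we get $\mathbf b\ne\0$. So $f$ has type $(q,q-1,q-1)$, and $\gamma=1$.

By Jensen's inequality, $\E[f(\x_t)]\ge\phi(\frac12\E\|\x_t\|)$. The second bound thus implies the first, and we may assume that the first holds. For every $\delta>0$, the difference quotient of $f$ at $\0$ along $\bv$ has size at least $\frac12\phi'(\delta/2)|v_1|$. Since $\g_t$ is Lipschitz,
\[
\E\|\x_{t+1}\|\ge c\,\phi'(\delta_t/2)-C\,\E\|\x_t\| .
\]
This forces $\delta_t\to0$. Theorem \ref{thm:lower}, applied with any exponent in $(1,\Gamma)$, gives a contradiction.
\end{proof}

The condition on $\A$ cannot be dropped either. Recall from the proof of Theorem \ref{thm:upper} that, for $\A\succ0$, almost every run that stays near $\0$ satisfies $\|\x_t\|=O(t^{-5a/4})$.

\begin{theorem}\label{thm:negative}
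Let $f$ be $L$-smooth and satisfy Assumption \ref{ass:local}(i) and (ii), and let $\A$ have a negative eigenvalue. Let $\eta_+<\frac{\sqrt k}{Ln}$ and $\delta_t=O(t^{-\varepsilon})$ for some $\varepsilon>0$. Then, for Lebesgue almost every $\x_0$, almost surely there is no $\Gamma>1$ with $\|\x_t\|=O(t^{-\frac{\Gamma}{q-2}})$.
\end{theorem}

\begin{proof}
Fix a rational $\Gamma>1$. Given the frames, let $\mathcal X_T$ be the closed set of positions at time $T$ whose run satisfies $\|\x_t\|\le t^{-\Gamma a}$ for all $t\ge T$. The update maps are bi-Lipschitz, so they pull null sets back to null sets. By Fubini's theorem, it suffices to show that almost surely $\mathcal X_T$ is null for arbitrarily large $T$.

Put $h_t:=\eta_t\delta_t^{q-2}$ and $\mathbf J(\V):=\frac nk\sum_i\bv_i\nabla P(\bv_i)^\top$. By (\ref{eq:mean}) and (\ref{eq:pizzetti}) applied to $P$, the mean of $\mathbf J(\V)$ is $\bar\A:=\alpha_{m-1}\A$. Uniformly for $\|\x\|\le t^{-\Gamma a}$, the Jacobian of $\eta_t\g_t$ at $\x$ is
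\begin{align}
h_t\mathbf J(\V_t)+o(h_t)+O(t^{-\Gamma}\log^{q-2}t). \label{eq:jac}
\end{align}
To see this, differentiate (\ref{eq:mean}) and separate the cases $\|\x\|\le\delta_t/\log t$ and $\|\x\|>\delta_t/\log t$.

If $\sum_th_t<\infty$, these Jacobians are summable. For large $T$, the runs from two distinct points of $\mathcal X_T$ could then not approach each other. So $\mathcal X_T$ has at most one point.

Otherwise, fix a small $\sigma>0$ and cut the large times into consecutive blocks on which $\sigma':=\sum h_t$ lies in $[\sigma,2\sigma]$. On a block starting at time $u$ we have $\sum h_t^2=O(u^{-\varepsilon})$. By Hoeffding's inequality and the Borel--Cantelli lemma, the block sums of $h_t(\mathbf J(\V_t)-\bar\A)$ tend to zero almost surely. By (\ref{eq:jac}), a late block maps the difference $\bd$ of two runs from $\mathcal X_T$ to a vector $\bd'$ with
\[
\|\bd'-(\I-\sigma'\bar\A)\bd\|\le(C\sigma^2+o(1))\|\bd\| .
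\]
Choose $\lambda>0$ so that $\bar\A+\lambda\I$ is invertible and still has a negative eigenvalue, with eigenvector $\mathbf e$. For $\Psi(\bd):=-\bd^\top(\bar\A+\lambda\I)\bd$, we obtain
\[
\Psi(\bd')\ge(1+2\sigma'\lambda)\Psi(\bd)+2\sigma'\|(\bar\A+\lambda\I)\bd\|^2-(C\sigma^2+o(1))\|\bd\|^2 .
\]
For small $\sigma$ and late blocks, a positive value of $\Psi$ therefore never decreases. But both runs tend to $\0$. So, if $T$ starts a late block, each line parallel to $\mathbf e$ meets $\mathcal X_T$ at most once, and $\mathcal X_T$ is null.
\end{proof}

\section{Examples}\label{sec:examples}

Throughout this section $k<n$. The upper bounds are meant in the local sense of Theorem \ref{thm:upper}(a), and optimality in the sense of Theorem \ref{thm:lower}.

\paragraph{An exponentially large gain.} Consider the sextic
\[
F_1(\x)=\|\x\|^2\Big(x_1^4+\sum_{i=1}^{n-1}(x_i-x_{i+1}^2)^2\Big),
\]
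built from the classical chain of squares that produces large \L ojasiewicz exponents. Its only zero is $\0$. On the curve $x_i=s^{2^{n-i}}$ we have $\|\x\|\sim s$ and $F_1\sim s^{2^{n+1}+2}$. Hence $\frac1{1-\theta}\ge2^{n+1}+2$, and the exponent for the iterates in (\ref{eq:old}) is at most $2^{-n-1}$.

Gradient descent is indeed this slow. With a small constant step it satisfies $\sum_t\|\x_{t+1}-\x_t\|^2\le CF_1(\x_0)$. By the Cauchy--Schwarz inequality, a run started on the curve needs at least $cs^{-2^{n+1}}$ iterations to halve its distance to $\0$.

On the other hand, $q=4$ and $P=\|\x\|^2(\|\x\|^2-x_n^2)$, so
\[
\Delta P=(4n+6)\|\x\|^2-(2n+8)x_n^2\ge(2n-2)\|\x\|^2 .
\]
Thus $\A\succ0$. The quintic term gives $Q(\bv)=-2\sum_{i<n}v_iv_{i+1}^2$ and $\E[Q(\bv)v_1]<0$, so $\gamma=2$. With $\delta_t=D/\sqrt{t+t_0}$, the iterates converge at rate $O(1/t)$ and the values at rate $O(1/t^4)$, in every dimension. The rate for the iterates is optimal.

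\paragraph{Exact doubling.} Let $P$ be convex and positive away from $\0$, and let $\nabla\Delta^{q/2}f(\0)\ne\0$. Then $f$ is comparable to $\|\x\|^q$ near $\0$, and its least \L ojasiewicz exponent is $\theta=1-1/q$. The granularity $D(t+t_0)^{-a}$ exactly doubles both exponents in (\ref{eq:old}). By Theorem \ref{thm:lower} and Jensen's inequality, neither can be raised further.

\paragraph{A rate limited by fluctuations.} For $F_2(\x)=\|\x\|^4+\mathrm{Re}\,(x_1+\mathrm ix_2)^5$, the odd part is harmonic. Hence $\nu=4$, $\beta=\infty$ and $\gamma=3$. The estimator is unbiased at the minimizer, and the optimal rate for the iterates is $t^{-3/2}$.

\paragraph{Dependence on the coordinates.} In the plane, $x_1^4-x_1^2x_2^2+x_2^4$ has $\A\succ0$ and $\gamma=\infty$, so every polynomial rate is attainable. Rescaling $x_1$ gives $100x_1^4-10x_1^2x_2^2+x_2^4$, whose Laplacian is $1180x_1^2-8x_2^2$. Theorem \ref{thm:negative} applies to every $L$-smooth function that agrees with this quartic near $\0$. Under its hypotheses, the pathwise exponent cannot exceed the value $\frac12$ that appears in (\ref{eq:old}).

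\section{Proof of Proposition \ref{prop:A}}\label{sec:proofA}

Let $\y$ be a standard Gaussian vector. By Pizzetti's formula, $\A$ is a positive multiple of $\E[\nabla^2P(\y)]$.

\begin{proof}[Proof of Proposition \ref{prop:A}]
(a) Let $\mathbf e\ne\0$. The polynomial $\partial_{\mathbf e}^2P$ is nonnegative, and its value at $\mathbf e$ is $q(q-1)P(\mathbf e)>0$. Its Gaussian mean is therefore positive.

(b) If $\partial_{\mathbf e}P\equiv0$, then $\A\mathbf e=\0$, and such a direction persists under linear changes of variables.

Suppose that there is no such direction. For $\Sigma\succ0$, put $P^\Sigma:=P\circ\Sigma^{1/2}$ and
\[
\Phi(\Sigma):=\E[P^\Sigma(\y)]+\mathrm{tr}\,\Sigma^{-1}.
\]
Along a minimizing sequence for $\Phi$, the matrices $\Sigma^{-1/2}$ are bounded. So are the coefficients of $P^\Sigma$, because the Gaussian mean of a nonnegative polynomial is its $L^1$ norm. Pass to a subsequence with $\Sigma^{-1/2}\to\mathbf T$ and $P^\Sigma\to P^\infty$. Then $P=P^\infty\circ\mathbf T$, so $P$ is constant along the kernel of $\mathbf T$. Hence $\mathbf T$ is invertible, and $\Phi$ attains its minimum at $\Sigma=\mathbf T^{-2}$.

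By Gaussian integration by parts, the gradient of $\Sigma\mapsto\E[P^\Sigma(\y)]$ is $\frac12\E[(\nabla^2P)(\Sigma^{1/2}\y)]$. At the minimum it equals $\Sigma^{-2}$. Therefore $\E[\nabla^2P^\Sigma(\y)]=2\Sigma^{-1}\succ0$.
\end{proof}

\section{Conclusion}

For $k<n$, no deterministic granularity improves the exponents in (\ref{eq:old}) over the whole class of smooth \L ojasiewicz functions. At an isolated analytic minimum with $q\ge4$ and $\A\succ0$, however, both exponents can be at least doubled, and the best exponent for the iterates is exactly $\frac{\gamma}{q-2}$. We have not determined the best exponent when $\A$ is singular and positive semidefinite, or when the Hessian is singular but nonzero. Our lower bounds also do not cover granularities that adapt to the observed function values.

\end{document}
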